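# Exact Rates of Excess-Risk Refinement for Robust Multi-Source Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Target class proportions can be estimated from $m$ labeled sources of size $n$, an $\epsilon$ fraction of them corrupted, by minimizing a trimmed average of maximum mean discrepancy losses. Xu, Qian, Wang and Zou (2025) bound the contamination error of this estimator by $(\epsilon/n)^{1/4}$. Their bound approaches $\sqrt{\epsilon/n}$ under a refinement that repeatedly minimizes a trimmed average of excess losses. We determine the worst-case error of every step. We assume bounded kernels, identifiable classes that are balanced in the clean sources, small $\epsilon$, and samples large enough for contamination to dominate. For both of their trimming rules, the error after $t\ge0$ steps is of order
$$\epsilon^{\,1-2^{-t-1}}\sqrt{\log(1/\epsilon)/n},$$
with constants independent of $t$. The upper bound holds for any fixed number of classes, and the lower bound uses three classes and nonrandom outliers. Thus refinement improves the dependence on $\epsilon$ rather than on $n$, and $\log_2\log(1/\epsilon)+O(1)$ steps are necessary and sufficient to reach the limiting rate. For fixed $\epsilon$ and a worst-case starting point, no monotone trimming rule makes a fixed number of steps root-$n$ consistent.

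**Keywords:** Label shift; Lower bound; Maximum mean discrepancy; Robust risk minimization; Trimming.

## 1 Introduction

Under label shift, a source and a target domain share their class-conditional distributions but differ in their class proportions. Adapting a classifier then requires an estimate of the target proportion $q^*$ from unlabeled target data. A standard estimate minimizes the maximum mean discrepancy (MMD) between the target sample and a mixture of the source classes. When there are many sources, some may violate the model, and their losses must be combined robustly.

Xu et al. (2025) combine them by trimming. Their initial estimator minimizes a trimmed average of the losses $L_j(q)$. A refinement step minimizes a trimmed average of the excess losses $L_j(q)-L_j(q')$, where $q'$ is the current estimate. After $t$ steps their error bound is $r^{1-2^{-t-1}}$, where the contamination part of $r$ is $\sqrt{\epsilon/n}$. This suggests that the initial estimator converges at rate $n^{-1/4}$ and that iteration is needed to approach $n^{-1/2}$. They prove no lower bound for the procedure, so it has been unclear which features of this sequence of rates are real.

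We show that the exponents $1-2^{-t-1}$ are real, but that they apply to $\epsilon$ alone. Our results assume small $\epsilon$, a bounded kernel, and a fixed number of identifiable classes that are balanced in the clean sources. The lower bounds also assume that $m$ and $n$ exceed a fixed power of $\epsilon^{-1}\log n$, and that the target sample size is at least $n/\epsilon^3$. Our contributions are as follows.

- We bound the contamination error after $t$ steps by $\epsilon^{1-2^{-t-1}}\sqrt{\log(1/\epsilon)/n}$. The initial estimator is therefore already root-$n$ accurate. As $\epsilon\to0$, a single step beats the limit $\sqrt{\epsilon/n}$ of the earlier analysis.

- We construct three-class instances that attain this bound for every $t$, including the logarithm. The outliers are fixed before any data are drawn, yet they control the whole trajectory of the estimator.

- We show that, from a worst-case starting point and for fixed $\epsilon$ and $t$, the error is of order $n^{-1/2+2^{-t-1}}$ for every monotone trimming rule. This class includes the median and the Winsorized mean.

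- We show that one-sided trimming reaches the limiting rate without refinement, provided that sources violating a known lower bound on class sizes are removed first.

### 1.1 Related Work

*Class proportion estimation* by kernel mean matching was analyzed for one clean source by Iyer et al. (2014). Lipton et al. (2018) give a related method based on a classifier. The model and the refinement procedure studied here are due to Xu et al. (2025), and our upper bound keeps their recursion. It also uses the classical fact that the unbiased MMD statistic is degenerate when the two distributions agree (Gretton et al., 2012).

*Robust risk minimization* replaces the empirical risk by a robust mean of the losses (Rousseeuw, 1984; Brownlees et al., 2015). Tournaments and min-max estimators work with loss differences over all reference points (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). Mathieu and Minsker (2021) obtain fast rates with a two-step estimator built around one pilot estimate. Their aggregator has a fixed tuning scale and their second step is constrained, so our lower bounds do not apply to it. We know of no earlier lower bound for repeated re-centering at a pilot estimate.

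*Learning from untrusted batches* has the benchmark contamination error $\epsilon/\sqrt n$ (Qiao and Valiant, 2018), which efficient algorithms attain up to $\sqrt{\log(1/\epsilon)}$ (Jain and Orlitsky, 2020). Our treatment of trimming follows the resilience argument of Steinhardt et al. (2018). Closest in aim, Tian et al. (2026) prove that several families of robust multi-task estimators lose a factor equal to the square root of the dimension. The loss that we identify occurs with two free parameters and concerns the exponents of $\epsilon$ and $n$.

### 1.2 Structure and Notation

Section 2 defines the estimators, Section 3 states the results, and Section 4 describes the hard instances. Section 5 concludes, and the Appendix contains the proofs.

We write $\triangle_K$ for the probability simplex, $z_{(1)}\le\dots\le z_{(m)}$ for order statistics, and $\Phi$ for the standard normal distribution function. Throughout,
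$$\ell=\sqrt{\log(1/\epsilon)},\qquad \omega=\ell/\sqrt n,\qquad \rho=\epsilon\omega,\qquad \rho_t=\rho^{1-2^{-t}}d^{\,2^{-t}},$$
where $d\ge\rho$ is the accuracy of the starting point. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the quantities $K,\kappa,\lambda,\psi,b$ introduced below.

## 2 Methodology

### 2.1 The MMD Loss

There are $K$ classes with conditional distributions $Q_1,\dots,Q_K$. We observe $N$ independent target covariates from $\sum_kq_k^*Q_k$, together with $m$ labeled sources of size $n$. The sources are divided into inliers $\mathcal I$ and outliers $\mathcal O$, where $\mathcal O$ is fixed and $|\mathcal O|\le\epsilon m$. Source $j$ has $n_{jk}\ge2$ observations in class $k$.

Let $\langle\varphi(x),\varphi(x')\rangle$ be a kernel and let $\mu_k=\mathbb E_{Q_k}\varphi(X)$. Write $\hat\mu_{jk}$ and $\hat\mu_0$ for the empirical means of $\varphi$ in class $k$ of source $j$ and in the target sample. The unbiased MMD loss is
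$$L_j(q)=q^\top\hat A_jq-2\sum_kq_k\langle\hat\mu_{jk},\hat\mu_0\rangle+\|\hat\mu_0\|^2 .$$
Here $\hat A_{j,kl}=\langle\hat\mu_{jk},\hat\mu_{jl}\rangle$ for $k\ne l$, and $\hat A_{j,kk}$ averages the kernel over pairs of distinct indices in class $k$. The last term is common to all sources and does not affect the estimators.

Put $R(q)=\sum_kq_k\mu_k-\hat\mu_0$ and $E_{jk}=\hat\mu_{jk}-\mu_k$. Define $W_j$ in the same way as $\hat A_j$, after subtracting $\mu_k$ from every feature vector in class $k$. For any dataset,
$$L_j=L+f_j,\qquad L(q)=\|R(q)\|^2,\qquad f_j(q)=2\Big\langle R(q),\sum_kq_kE_{jk}\Big\rangle+q^\top W_jq. \tag{1}$$

### 2.2 Trimming Rules

Fix $b>1$, and let the trimming level $h=b\epsilon m$ be an integer. Xu et al. (2025) analyze two rules $T:\mathbb R^m\to\mathbb R$.

- The *truncated mean* averages $z_{(h+1)},\dots,z_{(m-h)}$.
- The *minimum weighted variance* (MWV) rule averages a set of $m-h$ entries with the least variance. We break ties in favor of the smallest mean.

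Both rules are equivariant:
$$T(az+x\mathbf 1)=aT(z)+x\qquad(a\ge0,\ x\in\mathbb R). \tag{2}$$
A *monotone trimming rule* is any nondecreasing function of $z_{(h+1)},\dots,z_{(m-h)}$ that satisfies (2). Examples are the truncated mean, the Winsorized mean and the median. All these rules, and MWV, are lower semicontinuous, so the minima below are attained.

### 2.3 Refinement

The initial estimator and the refinement steps are
$$\hat q_0\in\arg\min_{q\in\triangle_K}T\big((L_j(q))_{j\le m}\big), \tag{3}$$
$$\hat q_t\in\arg\min_{q\in\triangle_K}T\big((L_j(q)-L_j(\hat q_{t-1}))_{j\le m}\big),\qquad t\ge1. \tag{4}$$
We also consider (4) started from a given point in place of (3). All results hold for every choice of minimizers.

**Remark 1.** The estimator (4) is the one whose error is bounded in the proof of Theorem 1 of Xu et al. (2025). Their Assumption 3, that the retained set is constant near $q^*$, serves to identify it with a local minimizer of their Eq. (3). We do not make this assumption, which is restrictive for $K\ge3$.

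To see why, suppose the retained set $J$ is constant on a punctured neighborhood of an interior reference point. Let $g_j$ be the loss gradients there, with average $\bar g_J$ over $J$. For some $j\notin J$, take a nonzero direction $v$ in the simplex that is orthogonal to $g_j-\bar g_J$. Retained entries are consecutive in order, so $g_j\cdot v$ cannot lie strictly between two retained values $g_i\cdot v$. Since it equals their average, they are all equal. The assumption thus forces all retained gradients into one hyperplane.

## 3 Theory

**Assumption 1.** Conditionally on the labels, the inlier covariates are independent, and those in class $k$ have distribution $Q_k$. For some $\psi>0$, every inlier has $n_{jk}\ge\psi n$ for all $k$. The outlier datasets are arbitrary.

**Assumption 2.** The kernel satisfies $\|\varphi(x)\|^2\le\kappa$. The matrix $(\langle\mu_k,\mu_l\rangle)_{k,l}$ has smallest eigenvalue at least $\lambda>0$.

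For a confidence level $\tau\in(0,1)$, the sampling error is
$$\nu=\sqrt{\log(e/\tau)}\,\big\{(mn)^{-1/2}+N^{-1/2}\big\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\epsilon\le c$ and $\log(e/\tau)\le\epsilon m$. Let $T$ be MWV or the truncated mean. With probability at least $1-\tau$, the following hold for all $t\ge0$.*

*(i) If $\hat q_0$ is given by (3), then $\|\hat q_t-q^*\|\le C(\epsilon^{1-2^{-t-1}}\omega+\nu)$.*

*(ii) If $\hat q_0$ is any point within $d\ge\rho$ of $q^*$, then $\|\hat q_t-q^*\|\le C(\rho_t+\nu)$.*

*Both statements hold for all monotone trimming rules if $C$ may also depend on $\epsilon$.*

Equation (1) explains the improvement. The residual $R(q)$ is small near $q^*$, so the inlier losses fluctuate there on the scale $1/n$ rather than $1/\sqrt n$. The MMD loss already has the variance reduction that the excess loss was introduced to provide.

The lower bounds concern the regime in which contamination dominates.

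**Assumption 3.** The integer $n$ is a multiple of three. For a sufficiently small constant $\epsilon_0$ and a sufficiently large constant $C_0$,
$$\epsilon\le\epsilon_0,\qquad \min(m,n)\ge(\epsilon^{-1}\log n)^{C_0},\qquad N\ge n/\epsilon^3 .$$

The last condition holds for the choice $N=mn$ used by Xu et al. (2025). Below, an *instance* consists of a strictly positive definite kernel, a three-class model and nonrandom outlier datasets. It must satisfy Assumptions 1 and 2 with fixed numerical values of $\kappa,\lambda,\psi$.

**Theorem 2.** *Under Assumption 3, there is $c_0>0$, depending only on $b$, with the following property. For every $t\ge0$ there is an instance on which, with probability at least $0.9$, the estimators (3)–(4) satisfy*
$$\|\hat q_t-q^*\|\ge c_0\,\epsilon^{1-2^{-t-1}}\sqrt{\log(1/\epsilon)/n}$$
*for both MWV and the truncated mean.*

Theorems 1 and 2 determine the worst-case order of every step.

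| Steps | Contamination term in Xu et al. (2025) | Exact order |
|---|---|---|
| $0$ | $(\epsilon/n)^{1/4}$ | $\epsilon^{1/2}\,\ell/\sqrt n$ |
| $1$ | $(\epsilon/n)^{3/8}$ | $\epsilon^{3/4}\,\ell/\sqrt n$ |
| $t$ | $(\epsilon/n)^{1/2-2^{-t-2}}$ | $\epsilon^{1-2^{-t-1}}\,\ell/\sqrt n$ |
| large $t$ | $(\epsilon/n)^{1/2}$ | $\epsilon\,\ell/\sqrt n$ |

The last row does not contradict the lower bound $\sqrt{\epsilon/n}$ quoted by Xu et al. That bound assumes only finite variance, whereas a bounded kernel makes the inlier losses light-tailed.

The next result shows that the square-root recursion itself cannot be improved, even by changing the trimming rule.

**Theorem 3.** *Let Assumption 3 hold and let $t\ge1$. In each case below, there are an instance whose sources all have $n/3$ observations per class, and a nonrandom starting point for (4), such that the stated bound holds with probability at least $0.9$.*

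*(i) Let $\rho\le d\le1$. The starting point is within $d$ of $q^*$, and for both MWV and the truncated mean,*
$$\|\hat q_t-q^*\|\ge c_0\,\rho^{1-2^{-t}}d^{\,2^{-t}}.$$

*(ii) Fix $\epsilon$, allow $c_0$ and $C_0$ to depend on it, and let $2^t\le c_0\log n$. For every choice of monotone trimming rules in the $t$ steps,*
$$\|\hat q_t-q^*\|\ge c_0\,n^{-1/2+2^{-t-1}}.$$

For fixed $\epsilon$, any fixed number of steps from a poor starting point is therefore polynomially worse than the unrefined estimator (3).

**Corollary 1.** *Let Assumption 3 hold, let $T$ be MWV or the truncated mean, and let $C_*$ be a sufficiently large constant. Consider the least number of steps that guarantees error at most $C_*\rho$, with probability $0.9$, on every instance. It is $\log_2\log(1/\epsilon)+O(1)$ when starting from (3). It is $\log_2\log n+O(1)$ when starting from a worst-case point within distance one of $q^*$.*

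Some outliers in Theorem 2 have only two observations in one class, which allows their unbiased losses to be substantially negative. Assumption 1 identifies such sources as outliers. Removing them, and then trimming on one side only, avoids refinement altogether.

**Proposition 1.** *Suppose $\psi$ is known, and set $L_j=+\infty$ whenever $\min_kn_{jk}<\psi n$. Let $\hat q$ minimize the average of the $m-h$ smallest losses. Under the conditions of Theorem 1, $\|\hat q-q^*\|\le C(\rho+\nu)$ with probability at least $1-\tau$.*

## 4 The Hard Instances

Let $x_1,\dots,x_5$ be orthonormal vectors, and use the linear kernel. Take $Q_1$ uniform on $\{x_1,x_2\}$, and let $Q_2$ and $Q_3$ be point masses at $x_2$ and $x_3$. Let $q^*=(1/2,1/4,1/4)$, and give every inlier $n_1=n/3$ observations per class.

The target mean can be written uniquely as $\hat\mu_0=\sum_k\tilde q_k\mu_k$, and $\sum_k\tilde q_k=1$. With $U=\tilde q_2-q_2$ and $V=q_3-\tilde q_3$, we have
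$$q_1-\tilde q_1=U-V,\qquad \langle R(q),x_1-x_2\rangle=U,\qquad L(q)=\tfrac12U^2+\tfrac32V^2 .$$

Every source in our instances has a loss of the form
$$f_j(q)=2q_1U\,\xi_j+q_1^2\,\eta_j+\zeta_j. \tag{5}$$
For an inlier, let $Z_j$ be the standardized binomial count of $x_1$ in class 1. Then (1) gives (5) with
$$\xi_j=\sigma Z_j,\qquad \eta_j=\varsigma(Z_j^2-1),\qquad \zeta_j=0,\qquad\text{where}\quad \sigma=\frac1{2\sqrt{n_1}},\quad \varsigma=\frac1{2(n_1-1)} .$$

An outlier can realize any $|\xi|,|\eta|\le1$ and $0\le\zeta\le1$, as follows. Place its class-$k$ observations at $\mu_k+\sqrt\zeta\,x_4$, and shift those in class 1 by $\xi(x_1-x_2)$.

- If $\eta\ge2\xi^2$, use $n/3$ observations per class, and add $\sqrt{\eta-2\xi^2}\,x_5$ to those in class 1.
- Otherwise, use two observations in class 1, and add $\pm\sqrt{2\xi^2-\eta}\,x_5$ to them, one with each sign.

Finally, add to each outlier observation its own new orthonormal vector, which does not change the loss. Then $W_{11}=\eta+\zeta$, and all other entries of $W$ equal $\zeta$, so (5) holds. The sample space consists of $x_1,x_2,x_3$ and the outlier observations. These vectors are linearly independent and uniformly bounded, so the kernel is bounded and strictly positive definite.

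The key property of this family is that all the $f_j$ become exactly affine after one change of coordinates. Define
$$\mathbf g_\xi=(1,-1),\qquad \mathbf g_\eta=(1,-1)-(1,1)/\sqrt3,\qquad g_j=\xi_j\mathbf g_\xi+\eta_j\mathbf g_\eta,\qquad \theta=2\tilde q_1 .$$

**Lemma 1.** *Suppose $\|\tilde q-q^*\|\le c$. There are smooth coordinates $y\in\mathbb R^2$ on a neighborhood of $\tilde q$ of fixed size, with $|y|\asymp\|q-\tilde q\|$, such that*
$$L(y)=|y|^2+O(|y|^3),\qquad \nabla L(y)=2y+O(|y|^2),\qquad f_j(y)=\theta\,g_j\cdot y+f_j(0).$$
*Consequently, up to an additive constant, the objective in (4) with reference point $y'$ is*
$$L(y)+G(y-y'),\qquad G(v)=\theta\,T\big((g_j\cdot v)_{j\le m}\big), \tag{6}$$
*and $G$ is positively homogeneous of degree one.*

*Proof.* Define $y$ by $\mathbf g_\xi\cdot y=q_1U/\tilde q_1$ and $\mathbf g_\eta\cdot y=(q_1^2-\tilde q_1^2)/(2\tilde q_1)$. To first order, $U=y_1-y_2$ and $V=(y_1+y_2)/\sqrt3$, whatever the value of $\tilde q$. The inverse function theorem gives the coordinates and the expansions of $L$. The formula for $f_j$ follows from (5), and (6) follows from (2). ∎

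Here is the idea of the construction. A group of identical outliers has an excess loss that changes sign across a ray from $y'$. Crossing the ray lowers (6) by order $\rho|y'|$, so the minimizer moves to the ray even if it passes at distance of order $\sqrt{\rho|y'|}$ from the origin.

By homogeneity, the minimizer lies close to the point of that ray nearest the origin. Its error is thus almost perpendicular to the previous error. This makes its position predictable enough for a second group, chosen in advance, to repeat the effect at the next step. Group sizes that grow geometrically keep the total contamination below $\epsilon$.

## 5 Concluding Remarks

We have determined the worst-case order of each refinement step for trimmed MMD estimation under label shift. Starting from the trimmed-loss minimizer, refinement improves the exponent of $\epsilon$ from $1/2$ toward $1$, and each step halves the remaining gap.

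Our lower bounds concern the estimators (3)–(4). They are not minimax bounds, and they do not describe the output of a local search. They use three classes and a linear kernel on a finite set, so binary problems and the Gaussian kernel remain open. We have also not tracked the dependence on $K$. Finally, the construction relies on predicting each reference point, and it would be interesting to know how much a randomized reference point helps.

## Appendix A. Proof of Theoretical Results

A bar denotes an average over the inliers.

### A.1 Properties of Trimming and Concentration

MWV retains $m-h$ entries nearest to its own output. Otherwise an exchange would reduce the mean squared distance to that output, and hence the variance.

**Lemma 2.** *Suppose $\epsilon\le c$ and $\sum_{j\in S}|z_j|\le Dh$ for every $S\subset\mathcal I$ with $|S|\le2h$. Then at least $m-h$ inliers satisfy $|z_j|\le D':=Db/(b-1)$. Moreover, $|T(z)-\bar z|\le C\epsilon D$ for MWV and the truncated mean, and $|T(z)-\bar z|\le CD$ for every monotone trimming rule.*

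*Proof.* At most $(1-1/b)h$ inliers exceed $D'$ in absolute value, and there are at most $h/b$ outliers. This proves the first claim and places $z_{(h+1)},\dots,z_{(m-h)}$ in $[-D',D']$. The average of $|z_j|$ over the inliers is at most its average over the $2h$ largest, and so at most $D/2$. The bound for monotone rules follows.

For MWV with output $\mu$, at least $m-h$ entries lie within $D'+|\mu|$ of $\mu$. All retained entries therefore satisfy $|z_j|\le D'+2|\mu|$. Hence
$$(m-h)|\mu|\le mD/2+\epsilon m(D'+2|\mu|),$$
which gives $|\mu|\le CD$.

For both rules, then, all retained entries are at most $CD$ in absolute value. The retained sum differs from the inlier sum by at most $Dh+C\epsilon mD$, and the numbers of terms differ by at most $2h$. This proves the remaining bound. ∎

For an inlier, put $Y_j=1+n\max_k\|E_{jk}\|^2$. Expanding the diagonal of $W_j$ gives
$$W_{j,kk}=\frac{n_{jk}}{n_{jk}-1}\|E_{jk}\|^2+O(1/n).$$
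Thus $|W_{j,kl}|\le CY_j/n$ for all $k,l$. Also $\mathbb EW_j=0$ and $Y_j\le Cn$.

**Lemma 3.** *Under the conditions of Theorem 1, with probability at least $1-\tau$,*
$$\|R(q^*)\|+\max_k\|\bar E_k\|+\sqrt n\max_{k,l}|\bar W_{kl}|\le C\nu,$$
*and every $S\subset\mathcal I$ with $|S|\le2h$ satisfies $\sum_SY_j\le Ch\ell^2$ and $\sum_S\sqrt{Y_j}\le Ch\ell$.*

*Proof.* Independent centered Hilbert space vectors with $\|X_i\|\le c_i$ satisfy
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2\exp\Big\{-x^2\Big/\Big(2\sum_ic_i^2\Big)\Big\}$$
(Pinelis, 1994). This bounds $R(q^*)$ and $\bar E_k$, and it shows that $\mathbb E\exp(Y_j/C)\le2$. Bernstein's inequality for subexponential variables then bounds $\bar W$.

For $|S|=2h$, Markov's inequality gives $\Pr(\sum_SY_j>Cx)\le2^{2h}e^{-x}$. There are at most $(em/2h)^{2h}$ such sets, and $\log(e/\tau)\le h$. A union bound proves the first subset inequality, and Cauchy–Schwarz gives the second. ∎

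### A.2 Proof of Theorem 1

Work on the event of Lemma 3. By (1), every inlier satisfies
$$|f_j(q)|\le C\big\{(\|q-q^*\|+\nu)\sqrt{Y_j/n}+Y_j/n\big\},\qquad |f_j(q)-f_j(q')|\le C\sqrt{Y_j/n}\,\|q-q'\|.$$
Write $f=(f_j)_{j\le m}$. Lemma 2 gives, for all $q$ and $q'$,
$$|T(f(q))-\bar f(q)|\le C\rho\,(\|q-q^*\|+\nu+\omega), \tag{7}$$
$$|T(f(q)-f(q'))-\bar f(q)+\bar f(q')|\le C\rho\,\|q-q'\|. \tag{8}$$
In addition, $\bar f$ is $C\nu$-Lipschitz, and
$$L(q)-L(q^*)\ge\lambda\|q-q^*\|^2-C\nu\|q-q^*\|. \tag{9}$$

Let $\Delta_t=\|\hat q_t-q^*\|$. Comparing the objective (3) at $\hat q_0$ and at $q^*$ yields
$$\lambda\Delta_0^2\le C\nu\Delta_0+C\rho(\Delta_0+\nu+\omega).$$
Hence $\Delta_0\le C(\sqrt\epsilon\,\omega+\nu)$.

The same comparison in (4) yields $\lambda\Delta_t^2\le C\nu\Delta_t+C\rho(\Delta_t+2\Delta_{t-1})$, so
$$\Delta_t\le C_1\big(\nu+\rho+\sqrt{\rho\Delta_{t-1}}\big).$$
Suppose $\Delta_{t-1}\le C_2(\rho_{t-1}+\nu)$. Since $\rho_t^2=\rho\rho_{t-1}$ and $\rho\le\rho_t$, we obtain $\Delta_t\le2C_1(1+\sqrt{C_2})(\rho_t+\nu)$. The induction closes for a sufficiently large $C_2$, independent of $t$. This proves (ii), and taking $d=\sqrt\epsilon\,\omega$ proves (i).

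For monotone trimming rules, (7) and (8) hold with $C/\epsilon$ in place of $C$, and the rest is unchanged. ∎

### A.3 Proof of Proposition 1

Work on the event of Lemma 3. Let $J$ be the set retained at $\hat q$, and let $\Delta=\|\hat q-q^*\|$. Every source with a finite loss satisfies
$$L_j(q)=\|R_j(q)\|^2-\sum_kq_k^2s_{jk},\qquad R_j(q)=\sum_kq_k\hat\mu_{jk}-\hat\mu_0,\qquad 0\le s_{jk}\le C/n .$$
Apply the first claim of Lemma 2 to the inlier values $f_j(\hat q)$. It shows that every $j\in J$ has $L_j(\hat q)\le C(\Delta+\nu+\omega)^2$. Therefore $\|R_j(\hat q)\|\le C(\Delta+\nu+\omega)$, and
$$|L_j(\hat q)-L_j(q^*)|\le C\Delta(\Delta+\nu+\omega).$$

Optimality gives $\sum_{J}\{L_j(\hat q)-L_j(q^*)\}\le0$. Use the last display for the retained outliers. For the retained inliers, which omit at most $h$ members of $\mathcal I$, use (9) and Lemma 3. The result is
$$\lambda\Delta^2\le C(\nu+\rho)\Delta+C\epsilon\Delta^2,$$
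which proves the claim for $\epsilon\le c$. ∎

### A.4 Trimming a Nearly Normal Sample

From now on we use the model of Section 4, with an outlier fraction $\bar\epsilon\le\epsilon/2$. The construction has a large parameter $\Lambda$. The constants $c,C$ do not depend on $\Lambda$. We choose $\Lambda$ after them, and choose $\epsilon_0$ and $C_0$ last. The notation $o(1)$ refers to $\epsilon\to0$, uniformly under Assumption 3.

Put $\gamma=\min(m,n)^{-1/4}$, so that $\gamma\le(\epsilon/\log n)^3$. We work on the intersection of two events:

- the event of Lemma 3 with $\tau=0.05$;
- the event that the empirical distribution function of $(Z_j)_{j\in\mathcal I}$ is uniformly within $C\gamma^2$ of $\Phi$.

By the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities, the intersection has probability at least $0.9$. On it, Assumption 3 and Lemmas 2 and 3 give
$$\nu\le C\sqrt\epsilon\,\rho,\qquad \|\tilde q-q^*\|\le C\nu,\qquad |G(v)|\le C\rho|v|. \tag{10}$$
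For a general monotone rule, the last constant depends on $\epsilon$.

Call $z\in\mathbb R^m$ *nearly normal* if the empirical distribution function of its inlier entries is uniformly within $\gamma$ of $\Phi$. For $v\ne0$ with $|\mathbf g_\xi\cdot v|\ge\epsilon|v|$,
$$z_j=\frac{g_j\cdot v}{\sigma|\mathbf g_\xi\cdot v|}\quad\text{defines a nearly normal vector.} \tag{11}$$
Indeed, its inlier entries are $\pm Z_j+O\{(Z_j^2+1)/(\epsilon\sqrt n)\}$. The error is at most $\gamma$ when $Z_j^2\le\log n$, and the remaining inliers form a fraction $O(\gamma^2)$.

Call an entry *high* if it exceeds $3\ell$, and *low* if it is below $-3\ell$. Let $m\pi_-(z)$ count the low outliers, and let $m\pi_+(z)$ count the outliers that are not high.

**Lemma 4.** *Let $z$ and $z'$ be nearly normal.*

*(a) Let $T$ be MWV, with retained set $J$ and $|T(z)|\le1$. Then $J$ contains every entry in $[-\ell/2,\ell/2]$ and no high or low entry, and*
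$$T(z)=\frac{1+o(1)}m\sum_{j\in J\cap\mathcal O}z_j+O(\gamma/\epsilon).$$
*If all outliers lie in $[-\ell/2,\ell/2]$, the truncated mean retains them and satisfies the same formula.*

*(b) Suppose $\pi:=\pi_-(z')-\pi_+(z)\ge0$. Every monotone trimming rule satisfies $T(z)-T(z')\ge\pi-C\gamma/\epsilon$. The truncated mean satisfies $T(z)-T(z')\ge\pi\ell-C\gamma/\epsilon$.*

*Proof.* Normal tail bounds show that fewer than $h$ entries lie outside $[-2\ell,2\ell]$. They also show that more than $h$ inliers lie above $\ell$, and more than $h$ lie below $-\ell$.

(a) Let $\mu=T(z)$ and $w=\max_{j\in J}|z_j-\mu|$. The tail bounds give $\ell-1\le w\le2\ell+1$, which proves the claims about $J$. The inlier contribution to $m^{-1}\sum_J(z_j-\mu)=0$ is
$$(1-\bar\epsilon)\int_{\mu-w}^{\mu+w}(x-\mu)\,d\Phi(x)+O(\gamma\ell).$$
The integral equals
$$\Phi'(w-\mu)-\Phi'(w+\mu)-\mu\{\Phi(\mu+w)-\Phi(\mu-w)\}=-(1+o(1))\mu.$$
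Solving for $\mu$ gives the formula.

For the truncated mean, the $h$ smallest and $h$ largest entries are inliers. The retained inlier of rank $i$ among the inliers is within $C\gamma/\epsilon$ of $\Phi^{-1}(i/(|\mathcal I|+1))$. These quantiles sum to zero, so the formula holds again.

(b) Put $\Psi(u)=\Phi^{-1}(u/(1-\bar\epsilon))$. On $[\epsilon/4,\,1-\bar\epsilon-\epsilon/4]$ we have $1\le\Psi'\le C/\epsilon$. Counting entries below a given level shows that, for $h<i\le m-h$,
$$z_{(i)}\ge\Psi(i/m-\pi_+(z))-C\gamma/\epsilon,\qquad z'_{(i)}\le\Psi(i/m-\pi_-(z'))+C\gamma/\epsilon .$$
Thus $z_{(i)}-z'_{(i)}\ge\pi-C\gamma/\epsilon$. Monotonicity and (2) give the first claim.

For the truncated mean, average over $i$ and replace each sum by an integral, at a cost $O(1/(m\epsilon))$. For $0\le x\le\bar\epsilon$, the function $x\mapsto\int_{b\epsilon}^{1-b\epsilon}\Psi(u-x)\,du$ has derivative
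$$\Psi(b\epsilon-x)-\Psi(1-b\epsilon-x)\le-\ell.$$
This gives the second claim. ∎

### A.5 Controlling the Trajectory

Fix $t\ge0$ and $\rho\le d\le1$. For $0\le s\le t$, define
$$\alpha_s=\rho/\rho_s=(\rho/d)^{2^{-s}},\qquad \delta_s=\Lambda^{s-t-1},\qquad a_s=\Lambda^{-2}\delta_s\rho_s .$$
For $s\ge1$ we have $\rho_s=\alpha_s\rho_{s-1}$, and we set $p_s=a_s/a_{s-1}=\Lambda\alpha_s$.

In this section and in Section A.6 we assume
$$\alpha_t\le\Lambda^{-20}. \tag{12}$$
Since $\alpha_s=\alpha_t^{2^{t-s}}$ and $\delta_s\le1/\Lambda$, it follows that
$$\alpha_s\le\delta_s^{20},\qquad \rho\le\delta_s^{17}a_s,\qquad \rho_s\le\alpha_s^{4/5}a_{s-1},\qquad p_sa_s=\delta_s\rho/\Lambda, \tag{13}$$
where the last two relations are for $s\ge1$.

Condition (12) also gives $2^{t+1}\le\log n$, so $\delta_0\ge(\log n)^{-\log_2\Lambda}$. For large $C_0$, therefore,
$$\gamma\le\epsilon^3\delta_0^8,\qquad \omega\le\delta_0^8\,p_s\quad(s\ge1). \tag{14}$$
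The second bound follows from $p_s\ge\alpha_1\ge\sqrt{\epsilon\omega}$ and $\sqrt{\omega/\epsilon}\le\gamma/\epsilon$.

Let $e_s=(1,0)$ for even $s$ and $e_s=(0,1)$ for odd $s$. For $1\le s\le t$, *group $s$* consists of $m_s=\lfloor\delta_s\epsilon m\rfloor$ outliers with
$$g_j=-H(e_s+p_se_{s-1}),\qquad H=1/20. \tag{15}$$
We also allow a *group $0$* of $m_0=\lfloor\delta_0\epsilon m\rfloor$ outliers with $g_j=-H_0e_0$, where $H_0p_1/\omega$ is sufficiently large if $t\ge1$. The sizes satisfy
$$m_s\ge0.9\,\delta_s\epsilon m,\qquad \sum_{i<s}m_i\le\frac{\delta_s\epsilon m}{\Lambda-1},\qquad \sum_{i\le t}m_i\le\frac{\epsilon m}2 .$$

Lemmas 5 and 6 hold for MWV and the truncated mean. They also hold for all monotone trimming rules when $\epsilon$ is fixed and $c,C,\Lambda,C_0$ may depend on it.

For a step $1\le s\le t$, write $v(p)=-e_{s-1}+pe_s$ and $\Gamma(p)=G(v(p))$.

**Lemma 5.** *There is $p'\in[p_s,(1+C\delta_s^8)p_s]$ such that, for all $|p|\le\alpha_s^{3/4}$,*
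$$\Gamma(p)-\Gamma(p')\ge\begin{cases}c\,\delta_s\rho&\text{if }p\le(1-\delta_s)p_s,\\ -C\delta_s^8\rho&\text{if }p\ge(1+\delta_s)p_s.\end{cases}$$

*Proof.* Let $z(p)$ be the nearly normal vector (11) for $v=v(p)$. Its denominator is $\sigma(1+p)$. By (10) and $|p|\le\delta_s^{15}$,
$$\Gamma(p)=\theta\sigma(1+p)T(z(p))=\theta\sigma T(z(p))+O(\delta_s^{15}\rho). \tag{16}$$

For a group $i\ge1$, the value of $g_j\cdot v(p)$ is $H(p_i-p)$ if $i$ and $s$ have the same parity, and $H(1-p_ip)$ otherwise. We have $p_i\ge\alpha_s^{1/4}$ for $i\ge s+2$, and $p_i\le p_s/2$ for $i\le s-2$. Together with (14), this gives the following.

- All groups $i>s$, and all groups of the opposite parity to $s$, are high.
- Group $s$ is high if $p\le(1-\delta_s)p_s$, and low if $p\ge(1+\delta_s)p_s$.
- Groups $i<s$ of the same parity as $s$ are low if $p\ge p_s$.

These statements also cover group 0, by the condition on $H_0$.

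Choose $p'$ so that group $s$ has value $-\ell/2$ in $z(p')$ for MWV, and value $-4\ell$ for a monotone rule. Then $0<p'-p_s\le C\omega$. By (14), $p'$ lies in the stated interval, and $p'\le\alpha_s^{3/4}$.

For MWV, (10) gives $|T(z(p))|\le C\epsilon\ell\le1$, and likewise at $p'$, so Lemma 4(a) applies. In either range of $p$, only groups $i<s$ can be retained. At $p'$, group $s$ is retained and the later groups are not. Hence
$$T(z(p))-T(z(p'))\ge(c-C/\Lambda)\,\delta_s\epsilon\ell-C\gamma/\epsilon .$$

For a monotone rule, apply Lemma 4(b) to $z(p)$ and $z(p')$. In the first range,
$$\pi\ge\frac1m\Big(m_s-\sum_{i<s}m_i\Big)\ge\delta_s\epsilon/2.$$
In the second range, $\pi=0$.

Now use (16), the relation $\sigma\epsilon\ell\asymp\rho$, and the bound $\sigma\gamma/\epsilon\le C\delta_s^8\rho$. This proves the lemma. For a general monotone rule the missing factor $\ell$ is absorbed into $c$. ∎

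Let $y^s$ denote the coordinates of $\hat q_s$.

**Lemma 6.** *Suppose that $y^0\cdot e_0\in[a_0/2,2a_0]$, that $|y^0\cdot e_1|\le C\rho$, and that $\|\hat q_s-q^*\|\le C\rho_s$ for $1\le s\le t$. Then $\|\hat q_t-q^*\|\ge c\Lambda^{-3}\rho_t$.*

*Proof.* By (10) and (13), all iterates lie inside the coordinate neighborhood, and $|y^s|\le C\rho_s\le C\delta_s^{20}$ for $s\ge1$. We prove by induction that
$$y^s\cdot e_s\in[a_s/4,4a_s],\qquad |y^s\cdot e_{s+1}|\le C\rho. \tag{17}$$

Write $y^{s-1}=Ae_{s-1}+Be_s$ and $y^s-y^{s-1}=u\,v(p)$. By (13) and the induction hypothesis,
$$u=A(1+O(\delta_s^{16})),\qquad |p|\le C\alpha_s^{4/5}\le\alpha_s^{3/4},\qquad |B|\le C\delta_s^{17}Ap_s .$$
Also $y^s\cdot e_s=up+B$.

*The minimizer lies near the ray of group $s$.* Compare $y^s$ with
$$y^\dagger=y^{s-1}+A\,v(p')=(B+Ap')e_s .$$
Lemma 1 gives $L(y^\dagger)=(Ap_s)^2(1+O(\delta_s^8))$. By (13), $Ap_s^2$ is within a factor four of $\delta_s\rho/\Lambda$.

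Optimality in (6) means that $L(y^s)+u\Gamma(p)\le L(y^\dagger)+A\Gamma(p')$. Dividing by $A$ and using (10),
$$\Gamma(p)-\Gamma(p')\le\frac{L(y^\dagger)-L(y^s)}A+C\delta_s^{16}\rho. \tag{18}$$

If $p\le(1-\delta_s)p_s$, use $L(y^s)\ge0$. The right side of (18) is then at most $C\delta_s\rho/\Lambda$, which contradicts Lemma 5 for large $\Lambda$.

If $p\ge(1+\delta_s)p_s$, then $L(y^s)\ge(1+\delta_s)^2(Ap_s)^2(1-C\delta_s^{16})$. The right side of (18) is then at most
$$-\delta_sAp_s^2+C\delta_s^{16}\rho\le-c\,\delta_s^3\rho,$$
which again contradicts Lemma 5.

Thus $|p/p_s-1|<\delta_s$, and
$$\frac{y^s\cdot e_s}{a_s}=\frac{y^{s-1}\cdot e_{s-1}}{a_{s-1}}\,(1+\vartheta_s),\qquad |\vartheta_s|\le2\delta_s .$$
Since $\sum_s\delta_s\le1/(\Lambda-1)$, every partial product of the factors $1+\vartheta_s$ lies in $[1/2,2]$. This proves the first part of (17).

*The new error is nearly perpendicular to the old one.* By homogeneity, the objective along the ray is the smooth function
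$$u\mapsto L(y^{s-1}+u\,v(p))+u\Gamma(p).$$
Its derivative vanishes at the minimizer, so $\nabla L(y^s)\cdot v(p)=-\Gamma(p)$. By Lemma 1,
$$2|y^s\cdot e_{s-1}|\le|\Gamma(p)|+2p\,(y^s\cdot e_s)+C|y^s|^2\le C\rho+Cp_sa_s+C\rho_s^2\le C\rho .$$
The last step uses (13) and $\rho_s^2=\rho\rho_{s-1}\le\rho$. This constant does not depend on the one in the induction hypothesis. Since $e_{s+1}=e_{s-1}$, (17) follows.

Finally, $|y^t|\ge a_t/4=\Lambda^{-3}\rho_t/4$, while $\|\tilde q-q^*\|\le C\delta_t^{17}a_t$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorems 2 and 3 under Condition (12)

**A given starting point.** Use groups $1,\dots,t$, with $\zeta=0$. Solving (15) for $(\xi,\eta)$ gives
$$\eta=\tfrac{\sqrt3}2H(1+p_s),\qquad |\xi|\le2.3H.$$
Thus $\eta\ge2\xi^2$, and these outliers have $n/3$ observations per class.

Start at the point whose coordinates would be $a_0e_0$ if $\tilde q$ were equal to $q^*$. This point is nonrandom and lies within $Ca_0\le d$ of $q^*$. The coordinates depend smoothly on $\tilde q$, so $y^0=a_0e_0+O(\rho)$. Theorem 1(ii) and Lemma 6 now prove Theorem 3(i) under (12).

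For Theorem 3(ii), take $d=1$ and let the constants depend on $\epsilon$. Then $\rho_t\asymp n^{-1/2+2^{-t-1}}$. The restriction $2^t\le c_0\log n$ implies (12), so the same argument proves this part in full.

**Starting from (3).** Take $d=\sqrt\epsilon\,\omega$. Use the negatives of the vectors in (15), with $\zeta=1$. Add group 0, with
$$g_j=H_0e_0,\qquad H_0=2\Lambda^{-2}d/\epsilon,\qquad \zeta=-\eta/4+\varsigma\ell^2/8 .$$
For this group $\eta=-\sqrt3H_0/2$ and $|\xi|\le CH_0$, so it is realizable. If $t\ge1$, then $H_0p_1/\omega=2\Lambda^{-1}\epsilon^{-1/4}$ is large, as required.

The arguments of Section A.5 are unchanged when $y$ and all the $g_j$ are replaced by their negatives. By Theorem 1(i) and Lemma 6, it therefore suffices to show that
$$-y^0\cdot e_0\in[a_0/2,2a_0],\qquad |y^0\cdot e_1|\le C\rho. \tag{19}$$

Theorem 1(i) places $y^0$ in the interior of a disc $|y|\le Cd$. On that disc, set
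$$\beta=\frac{U\sigma}{q_1\varsigma}=O(\sqrt\epsilon\,\ell),\qquad z_j=\frac{f_j}{q_1^2\varsigma}+1+\beta^2 .$$
The three types of sources behave as follows.

- Inliers have $z_j=(Z_j+\beta)^2$.
- Group 0 has $f_j=\varsigma\ell^2/8+O(H_0d)$, where $H_0d=2\Lambda^{-2}\omega^2$. For large $\Lambda$, its value $z_j$ lies in $[\ell^2/4,3\ell^2/4]$.
- The other outliers have $f_j\ge1/2$, and hence $z_j>9\ell^2$.

More than $h$ inliers lie below $\ell^2/4$, and more than $h$ lie above $\ell^2$. Fewer than $h$ entries in total exceed $9\ell^2$. The truncated mean therefore retains group 0 and no other outlier.

For MWV, (7) and Lemma 3 give $T(f)=O(\rho\omega)=o(1/n)$, so $0\le T(z)\le2$. All entries of $z$ are nonnegative, so the $h$ entries farthest from $T(z)$ are the $h$ largest. Thus MWV also retains group 0 and no other outlier.

Let $M$ be the number of retained sources. For either rule, the objective (3) on the disc equals, up to a constant,
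$$L(y)+\frac{\theta m_0H_0}M\,e_0\cdot y+\Xi(y).$$
Here $M\Xi$ is the sum of a fixed range of order statistics of the inlier values $f_j(y)$. The function $\Xi$ is continuous and piecewise affine, and each piece omits at most $2h$ inliers. By Lemma 3, it is $C\rho$-Lipschitz.

At the interior minimizer, it follows that
$$\Big|\nabla L(y^0)+\frac{\theta m_0H_0}M\,e_0\Big|\le C\rho .$$
Since $d^2\le\rho$, Lemma 1 gives
$$y^0=-\frac{\theta m_0}{M\epsilon\delta_0}\,a_0e_0+O(\rho).$$
The fraction lies in $[0.8,1.2]$, and $\rho\le\delta_0^{17}a_0$. This proves (19), and hence Theorem 2 under (12).

### A.7 The Remaining Case

It remains to prove Theorems 2 and 3(i) when $\alpha_t>\Lambda^{-20}$. In Theorem 2 we have $\alpha_0=\sqrt\epsilon$, so this case requires $t\ge1$. Since $\rho_t\le\rho_{t-1}=\rho/\alpha_t^2\le\Lambda^{40}\rho$, it suffices to prove a lower bound $c\rho$.

For Theorem 3(i), start at $q^*$. In both theorems, Theorem 1 gives $|y^{t-1}|+|y^t|\le C\Lambda^{40}\rho$.

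Use $\lfloor\epsilon m/2\rfloor$ outliers with $\xi=\sigma\ell/4$, $\eta=2\xi^2$ and $\zeta=0$. They have $n/3$ observations per class. With $\rho'=\sigma\epsilon\ell/8\asymp\rho$, we claim that, uniformly in $v$,
$$G(v)=\rho'\,\mathbf g_\xi\cdot v+o(\rho)|v|. \tag{20}$$

If $|\mathbf g_\xi\cdot v|\ge\epsilon|v|$, the outlier entries in (11) equal $\operatorname{sign}(\mathbf g_\xi\cdot v)\,\ell/4+o(1)$. By (10) the MWV output is $O(\rho/(\sigma\epsilon))=O(\ell)$. More precisely, the inlier entries in (11) are $\pm Z_j+O\{(Z_j^2+1)/(\epsilon\sqrt n)\}$, so Lemma 3 verifies the hypothesis of Lemma 2 with $D=C\ell$. Their average is $o(1)$, and hence $|T(z)|\le C\epsilon\ell+o(1)\le1$. Lemma 4(a) now gives (20).

If $|\mathbf g_\xi\cdot v|<\epsilon|v|$, apply Lemma 2 with $D=C(\epsilon\omega+\omega^2)|v|$. It gives
$$|G(v)|\le C(\nu+\epsilon\rho+\omega\rho)|v|=o(\rho)|v|,$$
and (20) holds in this case too.

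On the disc $|y|\le C\Lambda^{40}\rho$, the objective (6) is therefore
$$|y+\rho'\mathbf g_\xi/2|^2+\text{constant}+o(\rho^2).$$
Thus $y^t=-\rho'\mathbf g_\xi/2+o(\rho)$. Since $\|\tilde q-q^*\|=o(\rho)$, we obtain $\|\hat q_t-q^*\|\ge c\rho$. This completes the proofs of Theorems 2 and 3. ∎

### A.8 Proof of Corollary 1

By Theorem 1 and (10), the error is at most $C_*\rho$ once $2^t\ge\log(d/\rho)$. By Theorems 2 and 3(i), this guarantee requires
$$2^t\ge\frac{\log(d/\rho)}{\log(C_*/c_0)}.$$
For the initial estimator (3), $\log(d/\rho)=\frac12\log(1/\epsilon)$. For $d=1$, Assumption 3 gives $\log(d/\rho)\asymp\log n$. ∎
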